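# A Characterization of Strong Bounded Deterioration for Secant Updates, with an Application to Structured Trust-Region Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1989, Dennis, Martínez and Tapia found that the BFGS update has a strong form of bounded deterioration: its error, in the Frobenius norm weighted by the Hessian, increases by at most a term that is independent of the current positive definite matrix. We characterize all positive definite secant updates that have this property with constants uniform in the Hessian. No assumption is made on rank, continuity or invariance. In three or more variables, an update has the property for both the matrix and its inverse exactly when it lies in the convex Broyden class and a natural parameter stays within a fixed factor of its value for Hoshino's update. In the same dimensions, BFGS is the only fixed convex combination of BFGS and DFP with the property for the matrix, and no update has it on all indefinite matrices. As an application, we analyze a safeguarded structured BFGS trust-region method for smooth nonconvex problems with a bounded level set, including nonlinear least squares. It has a stationary limit point, and if it converges to a point with positive definite Hessian, it does so q-superlinearly.

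**Key words.** secant update, bounded deterioration, Broyden class, trust region, least squares, superlinear convergence.

## 1. Introduction

A secant method for minimizing $f:\mathbb R^n\to\mathbb R$, $n\ge2$, maintains an approximation $B$ to the Hessian and revises it using a step $s$ and a vector $y$ that approximates the Hessian times $s$. By a *secant update* we mean any rule that assigns to each symmetric $B\succ0$ and each pair with $y^Ts>0$ a symmetric matrix $B_+\succ0$ satisfying

$$B_+s=y. \tag{1}$$

The familiar examples are determined by a vector $v$, called the scale:

$$B_+=B+\frac{(y-Bs)v^T+v(y-Bs)^T}{v^Ts}-\frac{(y-Bs)^Ts}{(v^Ts)^2}\,vv^T. \tag{2}$$

We do not assume this form.

Let $G\succ0$ stand for the Hessian at a minimizer. We measure the errors in the matrix and in the pair by

$$E_p(B,G)=\|G^{-1/2}BG^{-1/2}-I\|_p,\qquad \delta=\left[\frac{(y-Gs)^TG^{-1}(y-Gs)}{y^Ts}\right]^{1/2}. \tag{3}$$

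Here $\|\cdot\|_p$ is the Schatten norm, so $p=1,2,\infty$ give the trace, Frobenius and operator norms. A norm without a subscript is the Euclidean or the operator norm.

**Definition.** An update has *property* $S_p$ if there are constants $\alpha,\delta_0>0$ such that

$$E_p(B_+,G)\le E_p(B,G)+\alpha\delta \tag{4}$$

for all $B$, $G$, $s$, $y$ with $\delta\le\delta_0$. It has *property* $S_p^-$ if the same holds with $B_+,B,G$ replaced by their inverses in the two terms $E_p$.

In the classical inequality of Broyden, Dennis and Moré [Ref. 1], the old error is also multiplied by a factor $1+O(\delta)$. On a bounded set of matrices this factor can be absorbed into $\alpha\delta$, so the content of (4) is its uniformity in $B$. Dennis, Martínez and Tapia [Ref. 2, Theorem 2.4] proved, in different notation, that BFGS has property $S_2$. They called this surprising, and suggested that it might serve in a global theory for structured trust-region methods. We ask which other updates have the property.

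Several earlier results bear on this question. For exact data, $\delta=0$, Fletcher [Ref. 3] showed that the convex Broyden class moves the eigenvalues of $G^{-1}B$ monotonically toward one. Griewank and Toint [Ref. 4] proved the classical inequality for that class, and Engels and Martínez [Ref. 5] treated its structured version. Byrd, Nocedal and Yuan [Ref. 6] and Byrd and Nocedal [Ref. 7] obtained additive recursions for the trace and the log-determinant.

The closest result that we know in the converse direction is due to Kanamori and Ohara [Ref. 8]. In a family of updates derived from Bregman divergences, including fixed mixtures of them, they found that only BFGS has a sensitivity to the pair $(s,y)$ that is bounded uniformly in $B$. Bounded sensitivity is also the mechanism of the proof in Ref. 2. We shall see that it is not necessary for (4).

Multiplying $s$ and $y$ by the same number does not affect (1) or (3). We therefore normalize

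$$y^Ts=1,\qquad\text{and write}\qquad c=s^TBs.$$

For $\rho>-c$ let

$$U_\rho=U_\rho(B,s,y)=B+(1+\rho)yy^T-\frac{(Bs+\rho y)(Bs+\rho y)^T}{c+\rho}. \tag{5}$$

For a general pair, $U_\rho$ is defined by normalizing first. Then $U_0$ is BFGS, $U_1$ is Hoshino's update [Ref. 9], and the limit $U_\infty$ is DFP. The range $0\le\rho\le\infty$ is the convex class, since

$$U_\rho=(1-\phi)U_0+\phi U_\infty,\qquad \phi=\rho/(c+\rho).$$

Our main result, Theorem 3.2, gives necessary and sufficient conditions for an arbitrary update to have property $S_2$. For $n\ge3$ we also prove the following.

* If $1<p\le\infty$, an arbitrary update has both $S_p$ and $S_p^-$ exactly when $B_+=U_\rho$ with $1/K\le\rho\le K$ for some constant $K$.
* For constant $\phi\in[0,1]$ and $p>1$, only BFGS has $S_p$. In the trace norm, every constant $\phi<1$ has the property.
* If $p<\infty$, no rule satisfies (1) and (4) for all symmetric indefinite $B$.

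Section 2 contains the estimates for the Broyden class. Section 3 develops the characterization, together with an extremal property that singles out BFGS. Section 4 takes up the trust-region suggestion of Ref. 2.

## 2. Bounded Deterioration for the Broyden Class

A symmetric matrix satisfying (1) is determined by its quadratic form on $y^\perp$, because

$$x^TB_+x=(y^Tx)^2+z^TB_+z,\qquad z=x-(y^Tx)s\in y^\perp. \tag{6}$$

In particular, two such matrices can be compared in the order $\preceq$ by comparing them on $y^\perp$. For the Broyden class,

$$z^TU_\rho z=z^TBz-\frac{(s^TBz)^2}{c+\rho},\qquad z\in y^\perp. \tag{7}$$

Thus $U_\rho$ increases with $\rho$, and $U_\infty-U_0$ has rank at most one. The standard duality of the class [Ref. 3] reads

$$U_\rho(B,s,y)^{-1}=U_{1/\rho}(B^{-1},y,s),\qquad 0\le\rho\le\infty. \tag{8}$$

For nonzero $z\in y^\perp$ put

$$\omega(z)=\frac{(s^TBz)^2}{z^TBz},\qquad \Omega=\max_z\omega(z)=c-\frac1{y^TB^{-1}y}. \tag{9}$$

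We have $\Omega=0$ exactly when $Bs$ is parallel to $y$, and then all the $U_\rho$ coincide.

A basis of $\mathbb R^n$, written as the columns of $T$, is orthonormal for $G=(TT^T)^{-1}$. Passing to this basis replaces $B,B_+,s,y,G$ by

$$T^TBT,\quad T^TB_+T,\quad T^{-1}s,\quad T^Ty,\quad I.$$

It preserves (1), (3), (5) and (9). Given $G$, we can choose the basis so that $s=\|s\|e_1$, and we call such coordinates *adapted*. In them

$$\delta^2=(\|s\|^{-1}-\|s\|)^2+\sum_{i\ge2}y_i^2,$$

and $B_+-yy^T$ annihilates $e_1$. Hence

$$y=e_1+q,\qquad \|q\|\le\delta,\qquad \big|\|s\|-1\big|\le\delta,\qquad B_+=yy^T+(0\oplus X), \tag{10}$$

where $X\succ0$ by (6). It follows that

$$\|B_+-I\|_p\le\|X-I\|_p+2\delta+\delta^2. \tag{11}$$

We begin with exact data. Part (ii) of the next lemma is known [Refs. 3, 4].

**LEMMA 2.1.** *Let $B,B_+\succ0$ satisfy (1), and suppose that $z^T(B-B_+)z=\gamma(s^TBz)^2$ on $y^\perp$, where $\gamma\ge0$.*

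*(i) If $\Omega>0$, then $E_2(B_+,G)\le E_2(B,G)$ for every $G\succ0$ with $Gs=y$ if and only if*

$$\Omega\,\max\{\gamma-1,0\}^2\le(c-1)^2\gamma(2-\gamma\Omega). \tag{12}$$

*(ii) If $\gamma\le1/c$ and $Gs=y$, then $E_2(B_+,G)<E_2(B,G)$ unless $Bs=y$, in which case $B_+=B$.*

*Proof.* In adapted coordinates $s=y=e_1$, and

$$B=\begin{pmatrix}c&w^T\\ w&D\end{pmatrix},\qquad B_+=1\oplus(D-\gamma ww^T).$$

Here $\Omega=w^TD^{-1}w$, and $\gamma\Omega<1$ because $B_+\succ0$. If $w=0$, the decrease in $E_2^2$ is $(c-1)^2$ and (ii) follows. Otherwise put $t=\|w\|^2$. The Cauchy–Schwarz inequality gives $w^TDw\ge t^2/\Omega$, so

$$\begin{aligned}E_2(B,G)^2-E_2(B_+,G)^2&=(c-1)^2+2(1-\gamma)t+2\gamma w^TDw-\gamma^2t^2\\ &\ge(c-1)^2+2(1-\gamma)t+\gamma(2-\gamma\Omega)t^2/\Omega.\end{aligned} \tag{13}$$

Equality is attained with any prescribed $t>0$: use the basis consisting of $s$ and a suitable multiple of a $B$-orthonormal basis of $y^\perp$. The last quadratic is nonnegative for all $t>0$ exactly when (12) holds. This proves (i).

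If $\gamma\le1$, the quadratic is positive for $t>0$. If $1<\gamma\le1/c$, then $0<\gamma-1\le\gamma(1-c)$. Since $\gamma\Omega<1$, inequality (12) is then strict, and the quadratic is again positive. This proves (ii). •

The next proposition extends Theorem 2.4 of Ref. 2 to bounded $\rho$ and to all Schatten norms. Its proof uses Fletcher's interlacing idea.

**PROPOSITION 2.2.** *For $B,G\succ0$, $0\le\rho<\infty$ and $1\le p\le\infty$,*

$$E_p(U_\rho,G)\le E_p(B,G)+2\delta+(1+\rho)\delta^2. \tag{14}$$

*Proof.* Use adapted coordinates. Let $B'$ be the trailing block of $B$ of order $n-1$, and let $q'=(q_2,\dots,q_n)^T$. From $U_0\preceq U_\rho\preceq B+(1+\rho)yy^T$ we get

$$B-Bss^TB/c\preceq0\oplus X,\qquad X\preceq B'+\rho q'q'^T.$$

Let $\lambda_i$ and $\nu_i$ be the eigenvalues of $B$ and $X$ in decreasing order. Let $t_i\ge0$ be the increase in the $i$th eigenvalue of $B'$ caused by adding $\rho q'q'^T$. Interlacing gives

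$$\lambda_{i+1}\le\nu_i\le\lambda_i+t_i,\qquad \sum_i t_i\le\rho\delta^2.$$

Put $\nu_i'=\min\{\nu_i,\lambda_i\}$. If $\nu_i'\ge1$, then $|\nu_i'-1|\le|\lambda_i-1|$. Otherwise $|\nu_i'-1|\le|\lambda_{i+1}-1|$. Since the $\nu_i'$ are nonincreasing, no eigenvalue index of $B$ is used twice. Therefore $\|X-I\|_p\le\|B-I\|_p+\rho\delta^2$, and (11) completes the proof. •

*Remark 2.1.* For fixed $\rho>0$, the derivative of (5) with respect to $y$ in a direction orthogonal to $s$ is unbounded as $Bs$ grows with $c$ fixed. Thus (4) does not require bounded sensitivity.

## 3. Characterization Theory

An update must produce $B_+$ without knowing $G$. We obtain necessary conditions by holding $B,s,y,B_+$ fixed and letting $G$ degenerate.

**LEMMA 3.1.** *Let $B$ and $B_+$ be symmetric, not necessarily definite, and let (1) hold. For nonzero $z\in y^\perp$ put $w=s^TBz$, $d=z^TBz$ and $d_+=z^TB_+z$.*

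*(i) If (4) holds for every $G\succ0$ with $\delta=0$, then $|d_+|\le|d|$. In particular, $B_+\preceq U_\infty$ when $B\succ0$.*

*(ii) Suppose that (4) holds for every $G\succ0$ with $\delta=\epsilon$, where $0<\epsilon\le1$. Suppose also that $d>0$, $w\ne0$, and $d-d_+\le w^2/(c+r)$, where $r>0$ and $c>0$. Then*

$$\epsilon^2r\le\|M\|_p-\Lambda+\alpha+2n, \tag{15}$$

*where*

$$M=\begin{pmatrix}c&-\epsilon r\\-\epsilon r&\Lambda\end{pmatrix},\qquad \Lambda=\epsilon^2\left[\frac{(c+r)^2}{\omega(z)}-c-2r\right]. \tag{16}$$

*The matrix $M$ represents the form $B$ in a basis of $\operatorname{span}\{s,z\}$.*

*Proof.* Complete $z$ to a basis $z,z_3,\dots,z_n$ of $y^\perp$. For $\epsilon\ge0$ and $\tau>0$, choose $G$ so that

$$s,\quad z+\epsilon s,\quad \tau z_3,\ \dots,\ \tau z_n$$

is orthonormal. In this basis $s=e_1$ and $y=e_1+\epsilon e_2$, so $\delta=\epsilon$. Letting $\tau\to0$ in (4) gives

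$$\|(M_+\oplus0)-I\|_p\le\|(M\oplus0)-I\|_p+\alpha\epsilon, \tag{17}$$

where

$$M=\begin{pmatrix}c&w+\epsilon c\\ w+\epsilon c&d+2\epsilon w+\epsilon^2c\end{pmatrix},\qquad M_+=\begin{pmatrix}1&\epsilon\\ \epsilon&d_++\epsilon^2\end{pmatrix}.$$

Since $\|I\|_p\le n$, we obtain $|d_++\epsilon^2|\le\|M\|_p+\alpha\epsilon+2n$.

For (i), take $\epsilon=0$, replace $z$ by $tz$, divide by $t^2$, and let $t\to\infty$.

The hypotheses of (ii) are unaffected by rescaling $z$, so we may assume that $w=-\epsilon(c+r)$. Then $M$ has the form (16), and

$$d_++\epsilon^2\ge d-\epsilon^2(c+r)+\epsilon^2=\Lambda+\epsilon^2(1+r). \tag{18}$$

This gives (15). •

We can now characterize the strong form in the norm of Ref. 2. Besides being monotone for exact data, the update must stay below DFP by a margin that depends on the direction.

**THEOREM 3.2.** *Let $n\ge2$. A secant update has property $S_2$ if and only if both of the following conditions hold.*

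*C1: $E_2(B_+,G)\le E_2(B,G)$ whenever $Gs=y$.*

*C2: There is a constant $K>0$ such that, for all $B,s,y$ and all nonzero $z\in y^\perp$,*

$$z^T(B-B_+)z\ge\frac{(s^TBz)^2}{c+K(1+\omega(z))}. \tag{19}$$

*Proof.* Assume $S_2$. Condition C1 is the case $\delta=0$. To prove C2, put $\epsilon=\min\{\delta_0,1\}$ and choose $K>(\alpha+2n)/\epsilon^4$, so that $K>4$. If $s^TBz=0$, then (19) follows from Lemma 3.1(i).

Suppose that (19) fails for some other $z$, and write $\omega=\omega(z)$. Lemma 3.1(ii) applies with $r=K(1+\omega)$. Since $r\ge4\omega$, we have $2\Lambda\ge\epsilon^2(c+r)^2/\omega$. Hence

$$\|M\|_2-\Lambda\le\frac{c^2+2\epsilon^2r^2}{2\Lambda}\le\frac{2\omega}{\epsilon^2}.$$

Now (15) gives $\epsilon^2K(1+\omega)\le2\omega/\epsilon^2+\alpha+2n$, contrary to the choice of $K$.

Conversely, assume C1 and C2, and let $\delta\le\delta_0=\min\{1/3,\,1/(8\sqrt K)\}$. Choose adapted coordinates in which $X=\operatorname{diag}(\nu_2,\dots,\nu_n)$. By (11), it suffices to bound $\|X-I\|_2-\|B-I\|_2$ by a constant times $\delta$.

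For $i\ge2$ put $z_i=e_i-q_is\in y^\perp$, $w_i=s^TBz_i$ and $d_i=z_i^TBz_i$. Let $T=(s,z_2,\dots,z_n)$ and $\tilde B=T^TBT$. Then

$$T^{-1}=I+e_1q^T,\qquad T^TB_+T=1\oplus X.$$

We distinguish two cases according to the size of

$$m=\|\tilde Be_1\|=\Big(c^2+\sum_{i\ge2}w_i^2\Big)^{1/2}.$$

*Case 1: $m^2\le32n$.* The matrix $(TT^T)^{-1}$ maps $s$ to $y$, so C1 gives $\|X-I\|_2\le\|\tilde B-I\|_2$. Since $B=(I+qe_1^T)\tilde B(I+e_1q^T)$, we also have $\|B-\tilde B\|_2\le(2\delta+\delta^2)m$. Thus

$$\|X-I\|_2\le\|B-I\|_2+3\sqrt{32n}\,\delta.$$

*Case 2: $m^2>32n$.* Put $r_i=K(1+w_i^2/d_i)$. By C2,

$$\nu_i\le d_i-\frac{w_i^2}{c+r_i}\le d_i+2q_iw_i+q_i^2(c+r_i)=B_{ii}+r_iq_i^2.$$

With $a_i=B_{ii}+Kq_i^2-1$, this gives $\nu_i-1\le a_i+K\delta^2w_i^2/d_i$. If $\nu_i>1$, multiply by $\nu_i-1$, which is at most $d_i$, and use $2a_i(\nu_i-1)\le a_i^2+(\nu_i-1)^2$. The result is

$$(\nu_i-1)^2\le a_i^2+2K\delta^2w_i^2.$$

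If $\nu_i\le1$, then $(\nu_i-1)^2\le1$ because $\nu_i>0$. Summing over $i$ gives

$$\|X-I\|_2^2\le\sum_{i\ge2}a_i^2+n+2K\delta^2m^2\le\sum_{i\ge2}a_i^2+\frac{m^2}{16}. \tag{20}$$

On the other hand,

$$m=\|T^TBs\|\le\frac{1+\delta}{1-\delta}\|Be_1\|\le2\|Be_1\|,$$

so $\|(B-I)e_1\|\ge m/2-1\ge m/4$. The matrix $B-I+K\operatorname{diag}(0,q_2^2,\dots,q_n^2)$ has first column $(B-I)e_1$ and remaining diagonal entries $a_i$. Its squared Frobenius norm is therefore at least the right side of (20). We conclude that $\|X-I\|_2\le\|B-I\|_2+K\delta^2$. •

The proof treats each triple $(B,s,y)$ separately, so the theorem also applies to an update restricted to any set of triples. For the family (2), the conditions reduce to scalar inequalities.

**COROLLARY 3.3.** *Let $n\ge3$. Consider a secant update of the form (2), with an arbitrary scale, on the triples for which $y$ and $Bs$ are linearly independent. It has property $S_2$ if and only if $B_+=U_\rho$, where $-c<\rho\le K$ for some constant $K$ and $\gamma=1/(c+\rho)$ satisfies (12).*

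*Proof.* Normalize $v^Ts=1$. On $y^\perp$, formula (2) gives

$$z^T(B-B_+)z=(v^Tz)\big(2s^TBz+(1-c)v^Tz\big).$$

Under $S_2$ this product is nonnegative, so its two linear factors are dependent. Since $s^TBz$ is not identically zero on $y^\perp$, the form $v^Tz$ is a multiple of it there. The product thus equals $\gamma(s^TBz)^2$ for some $\gamma\ge0$.

Because $\dim y^\perp\ge2$, the function $\omega$ takes arbitrarily small positive values. Hence C2 is equivalent to $\gamma\ge1/(c+K)$. By Lemma 2.1, C1 is equivalent to (12). Theorem 3.2 now gives both implications. •

We next determine how the answer depends on the norm.

**THEOREM 3.4.** *Let $B_+=U_\rho$, where $\rho\in[0,\infty]$ depends arbitrarily on $(B,s,y)$, with the convention that $\rho=1$ when $\Omega=0$.*

*(i) For $n\ge3$ and $1<p\le\infty$, property $S_p$ holds if and only if $\sup\rho<\infty$.*

*(ii) For $n\ge2$, property $S_1$ holds if and only if $\sup\rho/(1+c)<\infty$.*

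*Proof.* Assume $S_p$, put $\epsilon=\min\{\delta_0,1\}$, and fix a triple with $\Omega>0$. By (7), Lemma 3.1(ii) applies to every finite $r\in(0,\rho]$ and every $z$ with $\omega(z)>0$.

In case (i), let $\omega(z)\to0$. Then $\Lambda\to\infty$, and the eigenvalues of $M$ are $\Lambda+o(1)$ and $c+o(1)$. Since $p>1$, we have $\|M\|_p-\Lambda\to0$, and so $\epsilon^2\rho\le\alpha+2n$. In case (ii), $M\succ0$ gives $\|M\|_1=\Lambda+c$, and so $\epsilon^2\rho\le c+\alpha+2n$.

Sufficiency in (i) is Proposition 2.2. For (ii), let $\rho\le K(1+c)$, $\delta\le1/3$ and $K\delta^2\le1/4$. If $c\le8n$, Proposition 2.2 applies with $\rho\le K(1+8n)$. If $c>8n$, use the notation of its proof. Since $B_{11}=c/\|s\|^2\ge c/2$,

$$\begin{aligned}\|X-I\|_1&\le\operatorname{tr}B-B_{11}+\rho\delta^2+n-1\\ &\le\|B-I\|_1+2n-1-\frac c2+\frac{1+c}4\le\|B-I\|_1.\end{aligned}$$

Inequality (11) finishes the proof. •

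*Remark 3.1.* A constant $\phi$ corresponds to $\rho=c\phi/(1-\phi)$. Thus for $n\ge3$ and $p>1$, the only constant $\phi\in[0,1]$ with property $S_p$ is $\phi=0$. Property $S_1$ holds exactly for $\phi<1$.

If the inverse is also to be controlled, membership in the convex class becomes a conclusion.

**THEOREM 3.5.** *Let $n\ge3$ and $1<p\le\infty$. An arbitrary secant update has both $S_p$ and $S_p^-$ if and only if there is a constant $K\ge1$ such that, for every triple, $B_+=U_\rho$ for some $\rho\in[1/K,K]$.*

*Proof.* We have $\delta^2=y^TG^{-1}y+s^TGs-2$, which is unchanged when $(G,s,y)$ is replaced by $(G^{-1},y,s)$. So $S_p^-$ is property $S_p$ for the dual update $(B^{-1},y,s)\mapsto B_+^{-1}$.

Assume both properties. Lemma 3.1(i) gives $B_+\preceq U_\infty$. Applied to the dual update, with (8), it gives $B_+^{-1}\preceq U_0^{-1}$. Hence

$$0\preceq B_+-U_0\preceq U_\infty-U_0.$$

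The last matrix has rank at most one, so $B_+$ lies on the segment from $U_0$ to $U_\infty$. Theorem 3.4(i), applied to the update and to its dual, bounds $\rho$ and $1/\rho$. The converse follows from Proposition 2.2 and (8). •

*Remark 3.2.* The restriction $n\ge3$ is needed. For $n=2$, condition C2 for the convex class reads $\rho\le K(1+\Omega)$. The unbounded choice $\rho=1+\Omega$ then has both $S_2$ and $S_2^-$.

The argument in Ref. 2 gives more than (4). For BFGS, the difference $U(B,s,y)-U(B,s,Gs)$ equals $U(G,s,y)-G$. Together with C1, this yields an inequality with no constants and no restriction on $\delta$:

$$E_2(U(B,s,y),G)\le E_2(B,G)+E_2(U(G,s,y),G). \tag{21}$$

It says that no matrix deteriorates more than the exact Hessian does. BFGS is the largest update of this kind.

**THEOREM 3.6.** *Let $n\ge2$. Suppose that a secant update $U$ satisfies $U(G,s,Gs)=G$ and (21) for all admissible arguments. Then $U\preceq U_0$ on every triple. Moreover, BFGS is the only such update that never increases $E_2(B^{-1},G^{-1})$ when $Gs=y$.*

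*Proof.* The hypotheses imply C1, so $U\preceq U_\infty$ on every triple. Suppose that $z^T(U-U_0)z>0$ for some triple and some $z\in y^\perp$. In the notation of Lemma 3.1, we then have $w\ne0$ and $d-d_+\le w^2/(c+r)$ for some $r>0$.

Fix $\theta>r^{-1/2}$. For any $\epsilon>0$, scale $z$ so that $w=-\epsilon(c+r)$, and repeat the construction of Lemma 3.1 with first basis vector $\theta s$. Now $s=e_1/\theta$ and $y=\theta e_1+\epsilon e_2$. We estimate the three terms of (21).

By (18), the left side is at least $\Lambda+\epsilon^2(1+r)-1$. The first term on the right is at most $\operatorname{tr}B+n$, which tends to $\Lambda+\theta^2c+n$ as $\tau\to0$. The second is at most

$$\operatorname{tr}U_\infty(I,s,y)+n=2n-2+(1+\theta^{-2})(\theta^2+\epsilon^2).$$

Thus $\epsilon^2(r-\theta^{-2})$ is bounded above as $\epsilon\to\infty$, a contradiction. This proves $U\preceq U_0$.

The additional hypothesis on inverses gives $U\succeq U_0$, as in the proof of Theorem 3.5. BFGS satisfies that hypothesis by (8) and Lemma 2.1(ii). •

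Trust-region codes such as NL2SOL [Ref. 10] allow indefinite model Hessians. The strong form cannot be extended to all such matrices, whatever update is used.

**THEOREM 3.7.** *Let $n\ge3$, $1\le p<\infty$, $s=y=e_1$, and*

$$B=\begin{pmatrix}1&0&1\\0&1&0\\1&0&-1\end{pmatrix}\oplus I_{n-3}.$$

*For no constants $\alpha,\delta_0>0$ is there a symmetric $B_+$ that satisfies (1), and satisfies (4) for all $G\succ0$ with $\delta\le\delta_0$.*

*Proof.* Suppose that such a matrix exists. The form $B$ vanishes at $e_2\pm e_3$, so by Lemma 3.1(i) the form $B_+$ does too. Hence the restriction of $B_+$ to $\operatorname{span}\{e_2,e_3\}$ is $\kappa\operatorname{diag}(1,-1)$ for some $\kappa$.

For $z=e_2$ and $\epsilon=0$, the matrices in (17) are $M=I$ and $M_+=\operatorname{diag}(1,\kappa)$. Since $p<\infty$, this forces $\kappa=1$.

For $z=2e_2+e_3$ we now have $d=d_+=3$ and $w=1$, so Lemma 3.1(ii) applies with every $r>0$. The form $B$ is positive definite on $\operatorname{span}\{s,z\}$, so $\|M\|_p\le\Lambda+1$. Inequality (15) then fails for large $r$. •

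## 4. Application to Structured Trust-Region Methods

Write $\nabla^2f(x)=C(x)+S(x)$, where the symmetric matrix $C(x)$ is available. A structured method uses $B_k=A_k+C(x_k)$ and a vector $y_k^\#$ approximating $S(x_{k+1})s_k$. The structure principle of Ref. 2 applies a secant update to $A_k+C(x_{k+1})$, using the vector

$$y_k^S=y_k^\#+C(x_{k+1})s_k.$$

In view of Theorem 3.7, we add safeguards that keep the matrices positive definite. In this section pairs are not normalized unless we say so.

**Algorithm.** Choose $x_0$, a matrix $B_0=A_0+C(x_0)\succ0$, and constants $0<\eta<1$, $0<\Delta_{\min}\le\Delta_{\max}$, $\Gamma>0$, $K\ge0$. While $g_k=\nabla f(x_k)\ne0$, do the following.

1. Choose $\Delta\in[\Delta_{\min},\Delta_{\max}]$, and minimize $g_k^Ts+\frac12s^TB_ks$ over $\|s\|\le\Delta$. Halve $\Delta$ and repeat until the reduction in $f$ is at least $\eta$ times the predicted reduction. Call the accepted step $s_k$, and set $x_{k+1}=x_k+s_k$.

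2. Set $B_k^S=A_k+C(x_{k+1})$ if
$$(1+\Gamma\|s_k\|^{1/2})\,\big(A_k+C(x_{k+1})\big)\succeq B_k. \tag{22}$$
Otherwise set $B_k^S=B_k$.

3. Set $B_{k+1}=U_{\rho_k}(B_k^S,s_k,y_k^S)$, with any $\rho_k\in[0,K]$, if
$$0<\|g_k\|\,\|y_k^S\|^2\le\Gamma\,s_k^Ty_k^S. \tag{23}$$
Otherwise set $B_{k+1}=B_k^S$. In both cases put $A_{k+1}=B_{k+1}-C(x_{k+1})$.

When both tests pass and $\rho_k=0$, the update is the structured BFGS update of Ref. 2. Test (23) is a variant of the cautious rule of Li and Fukushima [Ref. 11]. Part (i) below follows Powell's argument for linearly growing matrices [Ref. 12]. Part (ii) uses the strong form. It assumes neither that $A_0$ is accurate nor that the $B_k$ are bounded, and it needs no updates at rejected steps.

**THEOREM 4.1.** *Suppose that $f\in C^2(\mathbb R^n)$, that $\{x:f(x)\le f(x_0)\}$ is bounded, that $C$ is locally Lipschitz, and that the algorithm does not terminate.*

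*(i) Then $\liminf\|g_k\|=0$.*

*(ii) Suppose further that $x_k\to x_*$, that $G=\nabla^2f(x_*)\succ0$, and that*

$$\|y_k^S-Gs_k\|=O(\sigma_k\|s_k\|),\qquad \sigma_k=\max\{\|x_k-x_*\|,\|x_{k+1}-x_*\|\}. \tag{24}$$

*Then, for all large $k$, both (22) and (23) hold and $s_k=-B_k^{-1}g_k$. The convergence is q-superlinear.*

*Proof.* All matrices $B_k$ and $B_k^S$ are positive definite. All iterates and trial points lie in a compact convex set, on which $\nabla f$ has a Lipschitz constant $L>0$.

By comparison with the Cauchy step, the predicted reduction is at least $\frac12\|g_k\|\min\{\Delta,\|g_k\|/\|B_k\|\}$. It exceeds the actual reduction by at most $L\Delta^2/2$. Hence a step is accepted whenever $\Delta\le(1-\eta)\|g_k\|/(L+\|B_k\|)$. Since the $g_k$ are bounded, there is a $\beta>0$ such that

$$f(x_k)-f(x_{k+1})\ge\frac{\beta\|g_k\|^2}{1+\|B_k\|}. \tag{25}$$

If $\inf\|g_k\|>0$, then (5) and (23) give $\|B_{k+1}\|\le\|B_k\|+O(1)$. The right side of (25) is then not summable, although $f$ is bounded below. This proves (i).

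Under the hypotheses of (ii), part (i) gives $\nabla f(x_*)=0$. We proceed in four steps.

*Step 1: the matrices are bounded.* By (24), the error $\delta_k$ of the pair $(s_k,y_k^S)$ is $O(\sigma_k)$, and (23) holds for large $k$. Since $B_k^S-B_k=O(\|s_k\|)$, Proposition 2.2 gives

$$E_2(B_{k+1},G)\le E_2(B_k,G)+O(\sigma_k). \tag{26}$$

As $\sigma_k\to0$, it follows that $\|B_k\|=o(k)$.

The quantities $F_k=f(x_k)-f(x_*)$, $\|g_k\|^2$ and $\|x_k-x_*\|^2$ are comparable for large $k$. So (25) gives, for some $\beta'>0$,

$$F_{k+1}\le\left(1-\frac{\beta'}{1+\|B_k\|}\right)F_k. \tag{27}$$

The factor is eventually at most $1-6/k$. Hence $F_k=O(k^{-6})$, $\sigma_k=O(k^{-3})$, and $\sum\sigma_k^{1/2}<\infty$. Returning to (26), we see that $E_2(B_k,G)$ converges. In particular the $B_k$ are bounded, and (27) improves to $F_{k+1}\le\theta^2F_k$ for some $\theta\in(0,1)$.

*Step 2: the inverses are bounded.* Use coordinates with $G=I$, and let $(s,y)$ be the normalized pair at iteration $k$. Since $U_{\rho_k}\succeq U_0$,

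$$B_{k+1}^{-1}\preceq(I-sy^T)(B_k^S)^{-1}(I-ys^T)+ss^T.$$

Either outcome of test (22) gives $(B_k^S)^{-1}\preceq(1+O(\sigma_k^{1/2}))B_k^{-1}$. Also,

$$(I-sy^T)(I-ys^T)+ss^T=I+O(\delta_k).$$

Thus $h_k=\max\{1,\|B_k^{-1}\|\}$ satisfies $h_{k+1}\le(1+O(\sigma_k^{1/2}))h_k$, and is bounded. Because $C(x_{k+1})-C(x_k)=o(\|s_k\|^{1/2})$, test (22) holds for large $k$.

*Step 3: the matrices are accurate along accepted steps.* Keep the same coordinates and normalization. Every subsequence has a further subsequence along which $B_k\to B\succ0$, $\rho_k\to\rho$, and both vectors of the pair tend to a unit vector $u$. Along it, $B_{k+1}\to U_\rho(B,u,u)$.

Since $E_2(B_k,G)$ converges, this limiting update leaves the error unchanged. Lemma 2.1(ii) gives $Bu=u$ and $U_\rho(B,u,u)=B$. Therefore

$$(B_k-G)s_k=o(\|s_k\|),\qquad B_{k+1}-B_k\to0. \tag{28}$$

*Step 4: the full step is accepted.* The first relation in (28) is the Dennis–Moré condition [Ref. 13], but so far only for accepted steps. We transfer it to the error $x_k-x_*=-\sum_{j\ge0}s_{k+j}$.

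By Step 1, there is a constant $N$ such that $\|s_{k+j}\|\le N\theta^j\|x_k-x_*\|$ for all large $k$ and all $j\ge0$. Hence

$$\frac{\|(B_k-G)(x_k-x_*)\|}{\|x_k-x_*\|}\le N\sum_{j\ge0}\theta^j\,\frac{\|(B_k-G)s_{k+j}\|}{\|s_{k+j}\|}.$$

The quotients on the right are uniformly bounded. By (28), each tends to zero for fixed $j$. So the sum tends to zero.

Since $g_k=G(x_k-x_*)+o(\|x_k-x_*\|)$ and the inverses are bounded,

$$-B_k^{-1}g_k=-(x_k-x_*)+o(\|x_k-x_*\|). \tag{29}$$

For large $k$ this vector is shorter than $\Delta_{\min}$, so it is the first trial step. Its actual and predicted reductions both equal $(\frac12+o(1))(x_k-x_*)^TG(x_k-x_*)$. It is therefore accepted, and (29) gives q-superlinear convergence. •

For the nonlinear least-squares problem, $f=\frac12\|R\|^2$ with $R=(r_1,\dots,r_m)^T$ and Jacobian $J$. The choices of Refs. 2 and 10 are

$$C=J^TJ,\qquad y_k^\#=\big(J(x_{k+1})-J(x_k)\big)^TR(x_{k+1}).$$

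**COROLLARY 4.2.** *Suppose that $R$ has locally Lipschitz second derivatives and that the initial level set of $f$ is bounded. With these choices, the algorithm terminates at a stationary point or has a stationary limit point. If it generates an infinite sequence converging to a point $x_*$ with $\nabla^2f(x_*)\succ0$, then the convergence is q-superlinear and the safeguards are eventually inactive.*

*Proof.* The matrix $C$ is locally Lipschitz. When $x_k\to x_*$,

$$y_k^\#=\sum_ir_i(x_{k+1})\int_0^1\nabla^2r_i(x_k+ts_k)\,s_k\,dt=S(x_*)s_k+O(\sigma_k\|s_k\|).$$

Thus (24) holds, and Theorem 4.1 applies. •

*Remark 4.1.* No assumption is made on the size or inertia of $S(x_*)$. The Gauss–Newton start $A_0=0$ is allowed whenever $J(x_0)$ has full column rank. If the level set contains only one stationary point, then convergence of the whole sequence follows from Theorem 4.1(i) and the monotonicity of $f(x_k)$.

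## 5. Conclusions and Summary

We have characterized the positive definite secant updates that share the strong bounded deterioration of BFGS, with constants uniform in the current matrix and in the Hessian. They are the updates that are monotone for exact data and satisfy (19). In three or more variables, the deciding quantity within the convex class is $\rho$ rather than the customary parameter $\phi$, and the trace norm is the only Schatten norm with a different criterion. In those dimensions, requiring the Frobenius inequality for the inverse as well forces an arbitrary update into the convex class, with $\rho$ bounded away from zero and infinity.

These results also address the trust-region suggestion of Dennis, Martínez and Tapia. For $n\ge3$, no update has the strong form on all indefinite matrices. When positive definiteness is safeguarded as in Section 4, the strong form turns convergence to a nondegenerate minimizer into q-superlinear convergence, from any positive definite initial matrix.

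## References

1. Broyden, C. G., Dennis, J. E., and Moré, J. J., *On the local and superlinear convergence of quasi-Newton methods*, Journal of the Institute of Mathematics and Its Applications, Vol. 12, pp. 223–245, 1973.
2. Dennis, J. E., Martínez, H. J., and Tapia, R. A., *Convergence theory for the structured BFGS secant method with an application to nonlinear least squares*, Journal of Optimization Theory and Applications, Vol. 61, pp. 161–178, 1989.
3. Fletcher, R., *A new approach to variable metric algorithms*, Computer Journal, Vol. 13, pp. 317–322, 1970.
4. Griewank, A., and Toint, Ph. L., *Local convergence analysis for partitioned quasi-Newton updates*, Numerische Mathematik, Vol. 39, pp. 429–448, 1982.
5. Engels, J. R., and Martínez, H. J., *Local and superlinear convergence for partially known quasi-Newton methods*, SIAM Journal on Optimization, Vol. 1, pp. 42–56, 1991.
6. Byrd, R. H., Nocedal, J., and Yuan, Y., *Global convergence of a class of quasi-Newton methods on convex problems*, SIAM Journal on Numerical Analysis, Vol. 24, pp. 1171–1190, 1987.
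7. Byrd, R. H., and Nocedal, J., *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM Journal on Numerical Analysis, Vol. 26, pp. 727–739, 1989.
8. Kanamori, T., and Ohara, A., *A Bregman extension of quasi-Newton updates II: Convergence and robustness properties*, arXiv:1010.2846, 2010.
9. Hoshino, S., *A formulation of variable metric methods*, Journal of the Institute of Mathematics and Its Applications, Vol. 10, pp. 394–403, 1972.
10. Dennis, J. E., Gay, D. M., and Welsch, R. E., *An adaptive nonlinear least-squares algorithm*, ACM Transactions on Mathematical Software, Vol. 7, pp. 348–368, 1981.
11. Li, D. H., and Fukushima, M., *On the global convergence of the BFGS method for nonconvex unconstrained optimization problems*, SIAM Journal on Optimization, Vol. 11, pp. 1054–1064, 2001.
12. Powell, M. J. D., *On the global convergence of trust region algorithms for unconstrained minimization*, Mathematical Programming, Vol. 29, pp. 297–303, 1984.
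13. Dennis, J. E., and Moré, J. J., *A characterization of superlinear convergence and its application to quasi-Newton methods*, Mathematics of Computation, Vol. 28, pp. 549–560, 1974.
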